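# ALMOST SURE $L_1$-NORM CONVERGENCE FOR DATA-BASED HISTOGRAMS WITH CELLS FROM A VC CLASS: A SHARP CONDITION IN TERMS OF ALGEBRAIC ENVELOPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a histogram built from $n$ i.i.d. observations with a density on $R^d$. Its shrinking cells are chosen from the same data, out of a class of VC dimension $h$. Let $k$ be the number of cells in a fixed cube. The classical sufficient condition for strong $L_1$ consistency is $hk\log n=o(n)$. We replace it by $hk\log(2hK)=o(n)$. Here each cell is enclosed in the image of the unit cube under a semialgebraic map of bounded complexity, and $K\ge1$ bounds the sum of the maximal Jacobians. For classes of bounded VC dimension the order $k\log(2K)$ cannot be improved, and the result fails if the maps may involve the exponential function. In particular, $o(n)$ shrinking cells suffice when they are images of arbitrary convex bodies under polynomial maps of bounded degree. For bounded densities on a cube, the total deviation over such VC partitions is at most of order $\sqrt{hk\log(2hK)/n}$.

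*AMS subject classifications:* Primary 62G07; secondary 60F15, 14P10.

*Key words and phrases:* Data-based histogram, empirical distribution, VC class, semialgebraic map, container method.

## 1. INTRODUCTION AND SUMMARY

Let $X_1,X_2,\dots$ be independent observations in $R^d$ with distribution $F$ and density $f$. We write $F_n$ for the empirical distribution, $\lambda$ for Lebesgue measure, $Q=[0,1]^d$ and $Q_t=[-t,t]^d$.

Let $\Phi_n$ be a countable Borel partition of $R^d$, chosen after $X_1,\dots,X_n$ have been seen, and let $I_n(x)$ be the cell containing $x$. The histogram is
$$f_n(x)=F_n(I_n(x))/\lambda(I_n(x)),$$
taken to be $0$ on cells of zero or infinite volume. We ask when
$$\lim_{n\to\infty}\int|f_n-f|\,dx=0\quad\text{a.s.}\tag{1}$$
The bias is controlled by the usual shrinking condition:
$$\text{with probability one,}\quad \operatorname{diam}I_n(x)\to0\ \text{ for }\lambda\text{-almost all }x.\tag{2}$$
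The difficulty is to decide how many cells, and of what shape, may be fitted to the data. Denote by $C_{nt}$ the number of cells contained in $Q_t$. (Earlier authors count the cells meeting $Q_t$.)

For $d$-dimensional intervals, Chen and Zhao [5] obtained (1) when there are $o(n/\log n)$ cells. Zhao, Krishnaiah and Chen [16] removed the logarithm by a counting argument special to intervals. Chen, Davis and Rubin [4] had found the order $\sqrt{k/n}$ for the total deviation over $k$ rectangles of bounded aspect ratio.

For general cells, Lugosi and Nobel [11] require subexponential growth of the number of partitions induced on $n$ points. When the cells come from a class of VC dimension $h$, this gives the condition $hC_{nt}\log n=o(n)$. A logarithm is natural in such counts, since unions of $k$ members of a VC class can have VC dimension of order $k\log k$ (see [6]).

We show that $\log n$ can be replaced by the logarithm of a geometric quantity. This quantity stays bounded for many kinds of cells, however thin or curved.

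A set is *semialgebraic of complexity at most $s$* if it is a Boolean combination of at most $s$ polynomial equations and inequalities of degree at most $s$. The complexity of a map is that of its graph. Fix $s\ge3d$. For a semialgebraic map $\varphi:Q\to R^d$ put $J(\varphi)=\operatorname{ess\,sup}|\det D\varphi|$. Define the *envelope volume* of a Borel set $A$ by
$$\lambda_s(A)=\inf\{J(\varphi):\ \varphi\text{ has complexity at most }s,\ \lambda(A\setminus\varphi(Q))=0\},$$
and put
$$K_{nt}=\sum_{I\in\Phi_n,\ I\subset Q_t}\lambda_s(I).$$
The cells themselves need not be semialgebraic, and their envelopes may overlap. Here are three upper bounds.

- Affine maps give $\lambda_s(A)\le C_d\,\lambda(\operatorname{conv}A)$ for bounded $A$. They also give $K_{nt}\le(2t)^dC_{nt}$.
- If $A$ is the image of $Q$ under a polynomial map of degree at most $s$, then $\lambda_s(A)\le C_{d,s}\lambda(A)$ (see Section 3).
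- Let $A=\{a_j(x_1,\dots,x_{j-1})<x_j<b_j(x_1,\dots,x_{j-1}),\ j\le d\}$, with semialgebraic $a_j<b_j$. The natural triangular map gives $\lambda_s(A)\le\prod_j\sup(b_j-a_j)$, once $s$ is large in terms of their complexity.

As usual, classes of sets are assumed regular enough for the suprema below to be measurable (image admissible Suslin, say). Section 3 is devoted to the following result and its corollary.

**THEOREM 1.** *Let $f$ be any density. Suppose that the bounded cells of $\Phi_n$ belong to a nonrandom class $\mathcal A_n$ of VC dimension at most $h_n$, where $h_n\ge1$. If (2) holds and, for a fixed $s$ and every $t>0$,*
$$\lim_{n\to\infty}h_nC_{nt}\log(2+h_n+K_{nt})/n=0\quad\text{a.s.},\tag{3}$$
*then (1) holds.*

The condition $h_nC_{nt}\log n=o(n)$ implies (3). For intervals, (3) is the condition $C_{nt}=o(n)$ of [16]. That condition extends to a much larger family, which has infinite VC dimension when $d\ge2$.

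**COROLLARY 1.** *Suppose that every bounded cell $I$ satisfies $\varphi(\operatorname{int}P)\subset I\subset\varphi(P)$ for some convex body $P\subset R^d$ and some polynomial map $\varphi:R^d\to R^d$ of degree at most $s$. Both $P$ and $\varphi$ may depend on the cell and on the data. If (2) holds and $C_{nt}/n\to0$ a.s. for every $t$, then (1) holds for every density.*

In Section 4 we prove that the factor $\log K_{nt}$ is needed.

**THEOREM 2.** *Let $f$ be uniform on $Q$. Let $K_n\ge1$, $k_n/K_n\to\infty$ and $\limsup k_n\log(2K_n)/n>0$. There are data-based partitions satisfying (2), with $h_n=8$, $C_{nt}=O(k_n)$ and $K_{nt}=O(K_n)$ for every $t$, such that*
$$\limsup_{n\to\infty}\int|f_n-f|\,dx>0\quad\text{a.s.}$$
*For $d=3$ they can be so chosen that $K_{nt}$ would be bounded in $n$ if the maps $\varphi$ were allowed to use the exponential function.*

The main tool, given in Section 2, is an exponential inequality for families of disjoint sets. It rests on a structural fact: after deleting volume $\varepsilon$, the unions of $k$ disjoint cells lie in a class of VC dimension $O(hk\log(2hK/\varepsilon))$.

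To prove this we adapt the container algorithm of Kleitman and Winston [10], which Tomon [15] applied to disjoint dyadic boxes. Our version handles sets known only approximately, at a precision that changes from stage to stage. The geometric input is an inequality of Remez type for algebraic functions. Related inequalities appear in [2] and [14], and we prove the form that we need.

Only the $L_1$ norm is treated. A density is assumed throughout, whereas the inequality in [16] is stated for all distributions. We do not settle whether $K_{nt}$ can be dropped from (3) for all semialgebraic cells of bounded complexity. The cells of Theorem 2 do not have bounded complexity when $K_n\to\infty$.

## 2. AN INEQUALITY

Let $\mathcal A$ be a class of Borel sets of VC dimension at most $h$, where $h\ge1$. For an integer $k\ge1$ and a number $K\ge1$, let $\mathcal F$ consist of all families $\Phi$ of at most $k$ pairwise disjoint members of $\mathcal A$, contained in $Q$, with $\sum_{A\in\Phi}\lambda_s(A)\le K$. Put
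$$D_n=\sup_{\Phi\in\mathcal F}\sum_{A\in\Phi}(F(A)-F_n(A))^+,\qquad \alpha=\sqrt{hk\log(2hK)/n}.$$
In this section $C$ and $c$ are positive constants depending only on $d$ and $s$. They may change from line to line.

**THEOREM A.** *For every density $f$, every $\beta\ge1$ and every $x>0$,*
$$P\big(D_n>F(\{f>\beta\})+C\beta\alpha+x\big)\le\exp(-2nx^2).$$

If $F(Q)=1$ and $\Phi\in\mathcal F$ is a partition of $Q$, then $\sum_{A\in\Phi}|F_n(A)-F(A)|\le2D_n$. So for partitions the bound is two-sided.

We shall use three groups of known facts.

**(F1) Semialgebraic sets** ([1], [7]).

- Boolean operations, images and compositions keep complexity bounded.
- Sets of bounded complexity form a VC class, and each has a bounded number of isolated points.
- A map of bounded complexity has a right inverse of bounded complexity on its image. It is $C^1$ off the zero set of a nonzero polynomial of bounded degree, and it does not raise dimension. In particular $\lambda(\varphi(Z))\le J(\varphi)\lambda(Z)$.

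A real function $y(x)$ of bounded complexity, on a set with interior points, satisfies $P(x,y(x))=0$ for a square-free real polynomial $P(x,z)$ of bounded degree which involves $z$. (Take the square-free part of the product of the nonzero polynomials describing the graph.) We call $P$ an *equation* of $y$. Its leading coefficient and discriminant in $z$ are nonzero polynomials in $x$. Off their zeros, its complex roots are simple and locally analytic.

**(F2) Polynomials.** Write $\|a\|=\max_Q|a|$. For nonzero real polynomials of degree at most $D$, with constants depending on $d$ and $D$,
$$\lambda\{u\in Q:|a(u)|<\sigma\|a\|\}\le C\sigma^{1/D}$$
by [3]. By compactness, $\|ab\|\ge c\|a\|\|b\|$. Likewise $a$ and its gradient are bounded by $C\|a\|$ on the complex polydisc $\{|u_i|\le3\}$.

**(F3) VC classes.** Let a class have VC dimension at most $V\ge1$.

- It has at most $(1+N)^V$ traces on $N$ points. Intersections and differences of members of two such classes form a class of dimension at most $CV$.
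- If some of its members have traces on a set of measure at most $T$ that differ pairwise by measure more than $\sigma$, where $\sigma\le T$, then there are at most $(CT/\sigma)^V$ of them [9].
- If all its members have $F(A)\le p\le1$, then [8, Proposition 2.1] and [9] give
$$E\sup_A|F_n(A)-F(A)|\le C\Big(\sqrt{Vp\log(e/p)/n}+V\log(e/p)/n\Big).\tag{4}$$

For $v>0$, a *$v$-map* is a map $\varphi:Q\to R^d$ of complexity at most $s+2d$ with $J(\varphi)\le v$. The first lemma provides a way to dilate the image of such a map.

**LEMMA 1.** *For every $v$-map $\varphi$ there are nonzero nonnegative polynomials $p,q$, of degree at most $r=r(d,s)$, such that $p\le q$ a.e. on $\varphi(Q)$ and*
$$\lambda\{p\le Rq\}\le CR^dv\qquad(R\ge1).$$

*Proof.* If $S=\varphi(Q)$ is null, take $p=|x|^2$ and $q=v^{2/d}$. Otherwise let $\chi:S\to Q$ be a right inverse of $\varphi$ as in (F1). Then $|\det D\chi|\ge1/v$ a.e. on $S$.

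Let $P_j$ be an equation of $\chi_j$. We disregard the null set where a leading coefficient or a discriminant vanishes. For the remaining $x\in R^d$, let $Z(x)$ be the set of complex vectors $z$ with $P_j(x,z_j)=0$ for all $j$. It has a constant number $M\le C$ of elements. The Jacobian of the analytic branch through $z$ is
$$J(x,z)=\det\Big(-\frac{\partial_{x_i}P_j(x,z_j)}{\partial_zP_j(x,z_j)}\Big)_{i,j}.$$
Writing $J=J(x,z)$, put
$$w(x,z)=(w_0,\dots,w_{d+1})=(vJ,\ vJz_1,\dots,vJz_d,\ 1),\qquad \omega(x)=\max_{z\in Z(x)}|w_0|/|w|.$$
Taking $z=\chi(x)$ shows that $\omega\ge(d+2)^{-1/2}$ a.e. on $S$.

We claim that
$$\lambda\{\omega\ge1/R\}\le CR^{d+1}v.\tag{5}$$
By multilinearity, $|J|$ is at most the sum of the absolute Jacobians of the $2^d$ real maps obtained by taking the real or the imaginary part of each $z_j$. For each such map, the pairs $(x,z)$ with a given image and nonzero Jacobian are isolated points of a set of bounded complexity. So there are at most $C$ of them, and the area formula gives
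$$\int\sum_{z\in Z(x),\ \max|z_j|\le R}|J(x,z)|\,dx\le CR^d.$$
If $\omega(x)\ge1/R$, some $z\in Z(x)$ has $\max|z_j|\le R$ and $|J|\ge1/(Rv)$. This proves (5).

To express $\omega$ by polynomials, consider the Chow form
$$\Pi_x(t)=\prod_{z\in Z(x)}(w_0t_0+\dots+w_{d+1}t_{d+1}).$$
Let $\Pi'_x$ be the sum of its terms that contain $t_0$. With $|\cdot|$ denoting the Euclidean norm of the coefficients,
$$c\,\omega(x)^M\le|\Pi_x'|/|\Pi_x|\le C\omega(x).\tag{6}$$
For the upper bound, $|\Pi'_x|\le C\omega\prod|w|$, while $|\Pi_x|\ge c\prod|w|$ by compactness.

For the lower bound let $\omega>0$, and fix $t'=(t_1,\dots,t_{d+1})$ in the unit polydisc. The factor at which $\omega$ is attained vanishes for some $t_0$ with $|t_0|\le C/\omega$. Hence
$$|\Pi_x(0,t')|=|\Pi'_x(t_0,t')|\le C\omega^{-M}|\Pi'_x|.$$
Thus $|\Pi_x-\Pi'_x|\le C\omega^{-M}|\Pi_x'|$, which proves (6).

The coefficients of $\Pi_x$ are symmetric in the roots of each $P_j$. They are therefore real rational functions of $x$ of bounded degree. Write $c'|\Pi_x|^2/|\Pi'_x|^2=p(x)/q(x)$, with $p,q$ sums of squares. For small $c'$, (6) gives $p\le q$ a.e. on $S$. The volume bound follows from (5) and (6), since $(d+1)/2\le d$. ∎

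The next lemma splits the cube into boundedly many parts, on each of which every polynomial in $\varphi$ of degree at most $r$ has essentially one order of magnitude.

**LEMMA 2.** *There is an integer $M\le C$, and for each $\eta\in(0,1/2]$ an integer $N\le\eta^{-C}$, with the following property. For every $v$-map $\varphi$ there are sets $G_1,\dots,G_M$, each a union of closed cubes of the grid of mesh $1/N$ in $Q$, such that:*

*(i) $\lambda(Q\setminus\bigcup G_m)\le\eta$;*

*(ii) for every real polynomial $p$ of degree at most $r$ and every $\tau\in(0,\eta]$, there are a set $Z$ with $\lambda(Z)\le\tau$ and numbers $\kappa_m\ge0$ such that*
$$\tau^C\kappa_m\le|p(\varphi(u))|\le\tau^{-C}\kappa_m\qquad(u\in G_m\setminus Z,\ m\le M).$$

*Proof.* For $u,u'\in Q$ and $\theta\in[0,1]$, let $\gamma(u,u',\theta)$ be the complex arc
$$u+\zeta(u'-u),\qquad\zeta=t+i\theta t(1-t),\quad0\le t\le1.$$

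*Step 1: choosing an arc.* Let $a\ne0$ have degree at most $D\le C$, and let $\sigma\le1/2$. Suppose that $|a(u)|,|a(u')|\ge\sigma\|a\|$, and let $\Theta\subset[0,1]$ be an interval of length at least $\sigma$. Then
$$|a|\ge\sigma^C\|a\|\ \text{ along }\gamma(u,u',\theta)\ \text{ for some }\theta\in\Theta.\tag{7}$$

Indeed, by (F2) the polynomial $b(\zeta)=a(u+\zeta(u'-u))$ has no zero within $c\sigma$ of $0$ or $1$. Take $D+1$ values of $\theta\in\Theta$ at mutual distances at least $\sigma/D$. Outside the discs of radius $c\sigma/2$ about $0$ and $1$, the corresponding curves in the $\zeta$-plane are at mutual distances at least $c'\sigma^2$. So each zero $\zeta_i$ of $b$ is within $c''\sigma^2$ of at most one curve, and some curve keeps this distance from all the zeros. On that curve,
$$|b(\zeta)/b(0)|=\prod_i|\zeta-\zeta_i|/|\zeta_i|\ge(c''\sigma^2/3)^D.$$
This gives (7).

*Step 2: the sets $G_m$.* Let $P_j$ be an equation of $\varphi_j$. Let $g$ be the product of their leading coefficients, their discriminants, and a nonzero polynomial of bounded degree vanishing at the discontinuities of $\varphi$. Normalize so that $\|g\|=1$. Over the complex set $\{g\ne0\}$, the set
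$$\Gamma=\{(u,x):P_j(u,x_j)=0,\ j\le d\}$$
is a covering space with a bounded number of sheets. Let $M$ be this bound.

By (F2), choose $\sigma=\eta^C$ with $\lambda\{u\in Q:|g|<2\sigma\}\le\eta$. Call a grid cube *good* if $|g|\ge2\sigma$ somewhere on it. The other cubes have total volume at most $\eta$. Fix a good cube $\Delta_0$.

Take $N=\lceil\eta^{-C}\rceil$ with $C$ large. Then $|g|\ge\sigma$ on every good cube $\Delta$. By (7), some arc from the centre of $\Delta$ to that of $\Delta_0$ stays in $\{|g|\ge\sigma^{C}\}$. Let $\Theta_\Delta\subset[0,1]$ be an interval of length $1/N$ containing the parameter of this arc. By the gradient bound, if the exponent in $N$ is large enough, $g$ has no zero on any of the arcs
$$\gamma(u,u_0,\theta),\qquad(u,u_0,\theta)\in\Delta\times\Delta_0\times\Theta_\Delta.$$

Lift each of these arcs to $\Gamma$, starting at $(u,\varphi(u))$. The endpoint depends continuously on $(u,u_0,\theta)$. It therefore lies on one sheet $(u_0,x^{(m)}(u_0))$ over $\Delta_0$, with $m$ depending only on $\Delta$. Let $G_m$ be the union, possibly empty, of the good cubes leading to sheet $m$. Then (i) holds.

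*Step 3: proof of (ii).* Expand $\prod_{x:(u,x)\in\Gamma}(z-p(x))$ and clear denominators. This gives an equation $\sum_ia_i(u)z^i=0$ for the values $z=p(x)$ on $\Gamma$. The $a_i$ are real polynomials of bounded degree, not all zero. Let $a$ be the product of the nonzero ones.

Choose $\sigma_1=\tau^C\le1/N$ so small that $Z=\{u\in Q:|a|<\sigma_1\|a\|\}$ has measure less than $\min(\tau,N^{-d})$. Fix $u_0\in\Delta_0\setminus Z$ and put $\kappa_m=|p(x^{(m)}(u_0))|$.

Let $\Delta$ be one of the cubes forming $G_m$, and let $u\in\Delta\setminus Z$. By (7), there is an arc from $u$ to $u_0$, with $\theta\in\Theta_\Delta$, along which $|a|\ge\tau^C\|a\|$. By (F2), along it
$$\tau^C\|a_i\|\le|a_i|\le C\|a_i\|\quad\text{for all }i.$$
At a nonzero root $z$, the two largest terms of $\sum a_iz^i$ have comparable moduli. Hence $\log|z|$ is within $C\log(1/\tau)$ of one of the boundedly many numbers $(i-j)^{-1}\log(\|a_j\|/\|a_i\|)$.

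Now $|p(x)|$ is continuous along the lifted arc. So either it vanishes identically, or its logarithm varies by at most $C\log(1/\tau)$. Its values at the two ends are $|p(\varphi(u))|$ and $\kappa_m$. ∎

Together, the two lemmas show that a small overlap forces near containment in a dilate.

**LEMMA 3.** *For every $v$-map $\psi$ and $\tau\in(0,1/2]$ there is a Borel set $E(\psi,\tau)$, of measure at most $\tau^{-C}v$, with the following property. If $\varphi,\eta,G_m$ are as in Lemma 2 and $\tau\le\eta$, then*
$$\lambda(\varphi(G_m)\cap\psi(Q))>\tau v\quad\text{implies}\quad\lambda(\varphi(G_m)\setminus E(\psi,\tau))\le\tau v.$$

*Proof.* Take $p,q$ from Lemma 1 for $\psi$, and put $E(\psi,\tau)=\{p\le\tau^{-C'}q\}$ with $C'$ large. Apply Lemma 2 to $p$ and to $q$, with $\tau/2$ in place of $\tau$. The union $Z$ of the two exceptional sets has $\lambda(\varphi(Z))\le\tau v$. So some $u\in G_m\setminus Z$ satisfies $0<p(\varphi(u))\le q(\varphi(u))$. By Lemma 2(ii), $p\le(\tau/2)^{-4C}q$ throughout $\varphi(G_m\setminus Z)$. ∎

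We now use disjointness. The next lemma involves no geometry and holds on any probability space. The distance between two sets is the measure of their symmetric difference.

**LEMMA 4.** *Let $k,b$ be positive integers, $v\ge1/k$ and $L\ge2$. Let $\mathcal B$ be a class of subsets of $Q$ with measures in $[v/L,v]$. Suppose that for every $\delta\in(0,1/L]$, every family $\mathcal N\subset\mathcal B$ with mutual distances greater than $\delta v/2$ satisfies:*

*(a) $\#\mathcal N\le(k/\delta)^b$;*

*(b) for each $T\in\mathcal N$, at most $\delta^{-b}$ members $T'$ of $\mathcal N$ have $\lambda(T\cap T')>\delta v$.*

*Put $\delta_0=(bL)^{-C_0}$, where $C_0\ge2$ is a sufficiently large absolute constant. Then there is a collection of at most $\delta_0^{-4bk}$ subfamilies of $\mathcal B$, each of size at most $k$, with the following property. Given at most $k$ disjoint members of $\mathcal B$, one of these subfamilies contains a set within distance $\delta_0v$ of each of them, with at most $\sqrt{\delta_0}\,k$ exceptions.*

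*Proof.* Let $\delta_j=2^{-j}\delta_0$. Fix a maximal family $\mathcal N_j\subset\mathcal B$ with mutual distances greater than $\delta_jv/2$, together with an ordering of it.

At level $j$ we maintain a list $\mathcal L\subset\mathcal N_j$. Each of the given disjoint sets $B$ that has not been discarded has a *representative* in $\mathcal L$, at distance at most $\delta_jv$. Different sets have different representatives, because $\delta_j<1/L$.

*Halving a list.* Write $\delta=\delta_j$, and suppose that $\ell=\#\mathcal L>k\delta^{-2b}$. Initially all members of $\mathcal L$ are active and $W=\emptyset$. While more than $\ell/2$ members are active, select the first active $T$ maximizing
$$\sum_{T'\text{ active}}\lambda((T\cap T')\setminus W).\tag{8}$$

- If $T$ is not a representative, deactivate it.
- If it is, *record* it, replace $W$ by $W\cup T$, and deactivate every $T'$ with $\lambda(T'\cap W)>2\delta v$. This includes $T$.

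The members active at the end form the new list. Sets whose representatives were deactivated are discarded. The whole run is determined by $\mathcal L$ and the set of recorded members.

We first bound the number $q$ of records. Every active $T'$ has $\lambda(T'\setminus W)\ge v/(2L)$. Apply the Cauchy–Schwarz inequality to $\sum_{T'\text{ active}}1_{T'\setminus W}$. It shows that the maximum of (8) is at least
$$\ell v^2/(8L^2)\ge\ell v/(8kL^2).$$
By (b), the terms with $\lambda(T\cap T')>\delta v$ contribute at most $\delta^{-b}v\le\ell v/(16kL^2)$.

For every other active $T'$, the measure $\lambda(T'\cap W)$ is still at most $3\delta v$ after $T$ is added to $W$. So each record increases
$$\sum_{T'\in\mathcal L}\min\{\lambda(T'\cap W),\,3\delta v\}$$
by at least $\ell v/(16kL^2)$. This sum never exceeds $3\delta v\ell$, whence
$$q\le48L^2\delta k\le\delta^{3/4}k.\tag{9}$$

Next, at most $2q$ sets are discarded. For a recorded $T$, let $B_T$ be the set it represents. Any discarded $B$ other than the $B_T$ has $\lambda(B\cap W)>\delta v$. By disjointness, $B\cap W\subset\bigcup_T(T\setminus B_T)$, and this union has measure at most $q\delta v$. There are therefore at most $q$ such $B$.

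*Passing through the levels.* Start at a level $j$ with $\delta_j\le1/k$, taking $\mathcal L=\mathcal N_j$. By (a), $\#\mathcal L\le k\delta_j^{-2b}$.

Given a list of size at most $k\delta_{j+1}^{-2b}$ at level $j+1$, replace each member by the first nearest member of $\mathcal N_j$. The representatives are then within $\delta_{j+1}v+\delta_jv/2=\delta_jv$. At most $2b$ halvings reduce the size to at most $k\delta_j^{-2b}$.

By (9), the logarithm of the number of possible outcomes of one halving is at most
$$\delta_j^{3/4}k\,\log\big(e\,\delta_{j+1}^{-2b}\delta_j^{-3/4}\big).$$
Sum over all halvings and levels. If $C_0$ is large, at most $e^k$ lists can occur at level $0$, and the number of discarded sets is at most
$$4bk\sum_{j\ge0}\delta_j^{3/4}\le\sqrt{\delta_0}\,k.$$
Each final list has at most $(e\delta_0^{-2b})^k$ subsets of size at most $k$. These subsets form the required collection. ∎

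**LEMMA 5.** *For every $\varepsilon\in(0,1]$ there is a class $\mathcal U_\varepsilon$, of VC dimension at most $Chk\log(2hK/\varepsilon)$, with the following property. The union $U$ of any $\Phi\in\mathcal F$ contains some $U'\in\mathcal U_\varepsilon$ with $\lambda(U\setminus U')\le\varepsilon$.*

*Proof.* With $M$ and $N$ from Lemma 2, put
$$\Lambda=2hK/\varepsilon,\qquad v=2K/k,\qquad\eta=\varepsilon/(24MK),\qquad L=N^d/\eta.$$

Given $\Phi=\{A_i\}$, choose enclosing maps $\varphi_i$ with $\sum J(\varphi_i)\le2K$. Cut the domain of $\varphi_i$ into $\max(1,\lceil J(\varphi_i)/v\rceil)$ equal parallel slabs. Each slab, rescaled to $Q$, gives a $v$-map.

Assign each point of $A_i$ to the first slab whose image contains it. The earlier slabs together form a single slab, so complexities stay bounded. Up to a null set, $U$ is now split into at most $2k$ disjoint *pieces* $A_i\cap S$. Here $S$ has bounded complexity and lies in the image of a $v$-map $\varphi$.

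For a piece $Y$ with map $\varphi$, call the pair $(Y,m)$ *large* if $\lambda(Y\cap\varphi(G_m))>\eta v$. In that case some grid cube $\Delta\subset G_m$ gives a set $B=Y\cap\varphi(\Delta)$ of measure at least $v/L$. Choose one such set and call it the *seed* of the pair.

Let $\mathcal B$ be the class of all seeds arising from all $\Phi\in\mathcal F$. Its VC dimension is at most $Ch$. For each $T\in\mathcal B$, fix a map $\psi_T$ and an index $m$ from which it arises.

We check that Lemma 4 applies, with $2k$ in place of $k$ and with $b\le Ch$. Condition (a) follows from (F3). For (b), apply Lemma 3 with $\tau=\delta/8$. Each $T'$ with $\lambda(T\cap T')>\delta v$ lies in $E(\psi_T,\delta/8)$, except for measure $\delta v/8$. The traces of these $T'$ on that set have mutual distances greater than $\delta v/4$. By (F3) there are at most $\delta^{-Ch}$ of them.

For each fixed $m$ the seeds of $\Phi$ are disjoint, so we apply Lemma 4 once for each $m$. Suppose that the seed of $(Y,m)$ is within $\delta_0v$ of $T$. Then
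$$\lambda(\varphi(G_m)\cap\psi_T(Q))\ge v/L-\delta_0v>\delta_0v.$$
By Lemma 3, $E(\psi_T,\delta_0)$ covers $Y\cap\varphi(G_m)$ except for measure $\delta_0v$.

We thus obtain a fixed collection of at most $\Lambda^{Chk}$ sequences $(E_1,\dots,E_{k'})$, where $k'=2Mk$ and $\lambda(E_i)\le\Lambda^Cv$. For every $\Phi$, some sequence and some choice of $A'_i\in\Phi\cup\{\emptyset\}$ satisfy
$$\lambda\Big(U\setminus\bigcup_i(A'_i\cap E_i)\Big)\le2kv\big(\eta+M\eta+M\sqrt{\delta_0}\big)\le\varepsilon/2.$$
The first term comes from Lemma 2(i). The second comes from pairs that are either not large or covered as above. The third comes from the exceptions in Lemma 4.

Since $\sum\lambda(E_i)\le\Lambda^C$, there is $H\le\Lambda^C$ such that the points lying in more than $H$ of the $E_i$ have measure at most $\varepsilon/2$. Delete these points from every $E_i$. Let $\mathcal U_\varepsilon$ consist of all sets $\bigcup_i(A'_i\cap E_i)$, where $(E_i)$ is one of the resulting sequences and $A'_i\in\mathcal A\cup\{\emptyset\}$. This class has the required approximation property.

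Suppose that it shatters $\nu$ points. For a fixed sequence let $\nu_i$ of them lie in $E_i$, so that $\sum\nu_i\le H\nu$. This sequence produces at most $\prod(2+\nu_i)^h$ traces. Therefore
$$2^\nu\le\Lambda^{Chk}(2+H\nu/k')^{hk'}.$$
For $y=\nu/(hk')$ this gives $y\le C\log\Lambda+C\log(2+Hhy)$, and so $y\le C\log\Lambda$. ∎

*Proof of Theorem A.* We may assume $\alpha<1$. Put $S=\{f\le\beta\}$ and $j_0=\lceil\log_2(1/\alpha)\rceil$. Let $Z$ be the supremum of $(F-F_n)(U_{j_0}\cap S)$ over all chains
$$U_0=\emptyset,\qquad U_j\in\mathcal U_{2^{-j}},\qquad\lambda(U_j\triangle U_{j-1})\le2^{2-j}\qquad(1\le j\le j_0).$$

Given $\Phi\in\mathcal F$, let $U$ be the union of its members with $F(A)>F_n(A)$. Lemma 5 supplies such a chain of subsets of $U$, with $\lambda(U\setminus U_{j_0})\le\alpha$. Hence
$$D_n\le F(S^c)+\beta\alpha+Z.$$

The sets $(U_j\setminus U_{j-1})\cap S$ and $(U_{j-1}\setminus U_j)\cap S$ range over classes of VC dimension at most $Cjn\alpha^2$. Their $F$-measures are at most $\min(1,\beta2^{2-j})$. By (4),
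$$EZ\le C\sum_{j=1}^{j_0}\big(\sqrt\beta\,j2^{-j/2}\alpha+j^2\alpha^2\big)\le C\beta\alpha.$$
Changing one observation changes $Z$ by at most $1/n$. McDiarmid's inequality [12] completes the proof. ∎

## 3. PROOF OF THEOREM 1

For an integrable function $g$, let $T_ng$ be its average on each cell of finite positive volume, and $0$ on the other cells. The operator $T_n$ is an $L_1$ contraction.

Let $g\ge0$ be continuous with compact support. On the event in (2), $T_ng\to g$ a.e., and $\int T_ng\le\int g$. By Scheffé's lemma, $T_ng\to g$ in $L_1$. Approximating $f$ by such $g$ gives $\int|T_nf-f|\to0$ a.s. Moreover,
$$\int|f_n-T_nf|\le2R_n,\qquad R_n=\sum_{I\in\Phi_n}(F(I)-F_n(I))^+.$$
It remains to prove that $R_n\to0$ a.s. If the sets $A_i$ are contained in distinct cells, then
$$R_n\le F\Big(R^d\setminus\bigcup_iA_i\Big)+\sum_i(F(A_i)-F_n(A_i))^+.\tag{10}$$

Fix $t\ge1$ and $\varepsilon>0$, and choose $\beta\ge1$ with $F(\{f>\beta\})<\varepsilon$. Rescaling $Q_t$ to $Q$ preserves complexity, decreases envelope volumes, and replaces $\beta$ by $(2t)^d\beta$. Choose $\gamma\in(0,1/2)$ with $C(2t)^d\beta\sqrt\gamma<\varepsilon$, where $C$ is the constant of Theorem A.

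At most $n$ integers $k\ge1$ satisfy $h_nk\log(2h_n)\le\gamma n$. For each of them, apply Theorem A with $x=\varepsilon$ and with $K$ defined by $h_nk\log(2h_nK)=\gamma n$. The total exceptional probability is at most $ne^{-2n\varepsilon^2}$, which is summable.

Let the $A_i$ be the cells contained in $Q_t$. By (3) and the Borel–Cantelli lemma, the sum in (10) is a.s. at most $3\varepsilon$ for all large $n$. By (2), almost every point of $Q_t$ lies in such a cell for all large $n$. Thus
$$\limsup R_n\le F(Q_t^c)+3\varepsilon\quad\text{a.s.}$$
Letting $\varepsilon\to0$ and $t\to\infty$ along sequences proves the theorem. ∎

*Proof of Corollary 1.* Let $I\subset Q_t$ be a cell, with body $P$ and map $\varphi$. By John's theorem and an affine change of variable, we may assume that $P\subset Q$ and $\lambda(P)\ge c$. By Bézout's theorem, a point has at most $s^d$ nonsingular preimages. The area formula and (F2) then give
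$$\lambda(I)\ge s^{-d}\int_P|\det D\varphi|\ge cJ(\varphi).$$

Fix an integer $N$. Let $P_N$ be the union of the closed grid cubes of mesh $1/N$ contained in $\operatorname{int}P$, and put $A(I)=\varphi(P_N)\subset I$. Convexity gives $\lambda(P\setminus P_N)\le C/N$. Hence
$$\lambda(I\setminus A(I))\le C\lambda(I)/N,\qquad\lambda_s(A(I))\le C\lambda(I).$$

The sets $A(I)$ are semialgebraic, with complexity bounded in terms of $d,s,N$. Their envelope volumes sum to at most $C(2t)^d$, and their number is $o(n)$. The preceding argument, applied to these sets in (10), gives
$$\limsup R_n\le F(Q_t^c)+\sup\{F(E):\lambda(E)\le C(2t)^d/N\}\quad\text{a.s.}$$
Let $N\to\infty$, and then $t\to\infty$. ∎

## 4. PROOF OF THEOREM 2

The cells will be paths in a butterfly network. The underlying set system is that of dyadic rectangles of equal area, which Pach and Tardos [13] used for lower bounds on $\varepsilon$-nets.

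Fix integers $\ell,m\ge1$ and put $k=\ell^d2^m$. Divide $R^d$ into half-open cubes of side $1/\ell$. The cubes outside $[0,1)^d$ are cells. Divide each cube inside it into $(m+1)2^m$ boxes of equal volume, labelled
$$B(j,w),\qquad0\le j\le m,\quad w\in\{0,1\}^m.$$
For $x,y\in\{0,1\}^m$ define the *tube*
$$A(x,y)=\bigcup_{j=0}^mB\big(j,(y_1,\dots,y_j,x_{j+1},\dots,x_m)\big).$$

We first bound the VC dimension of the class of all tubes and outside cubes. Consider the binary fractions $\xi=0.y_1\cdots y_m$ and $\xi'=0.x_m\cdots x_1$. A given point of the cube belongs to $A(x,y)$ exactly when $(\xi,\xi')$ lies in a certain axis-parallel rectangle. A shattered set must lie in one cube, so its size $\nu$ satisfies $2^\nu\le(2\nu+1)^2+1$. Hence $\nu\le8$.

A partition of $[0,1)^d$ into tubes has $k$ cells. Each has envelope volume at most $\ell^{-d}$, so the total is at most $2^m$. Among these finitely many partitions, choose the first one maximizing $\sum_A|F_n(A)-\lambda(A)|$. For uniform $f$, the maximum $V_n$ equals $\int|f_n-f|$ a.s. We claim that
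$$EV_n\ge\frac14\Big(1+\frac{6n}{(m+1)k}\Big)^{-1/2}.\tag{11}$$

To prove this we construct a partition using auxiliary randomness. Start a tube at every box $B(0,w)$, and give the tubes independent fair signs. At level $j\ge1$, pair the strings $w,w'$ that differ only in digit $j$. The two tubes arriving from $B(j-1,w)$ and $B(j-1,w')$ can be continued into $B(j,w)$ and $B(j,w')$ in either order.

If their signs agree, keep their strings unchanged. Otherwise give the positive tube the box containing more observations, breaking ties by a fair coin.

Given the unordered counts in all pairs and the counts at level $0$, the orders within the pairs are independent fair coins, by symmetry. The sign arriving from $B(j-1,w)$ depends only on initial signs and coins attached to strings that agree with $w$ in digits $j,\dots,m$. By induction, the two signs entering any pair are therefore independent and fair. They are also independent of the unordered counts.

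Now $V_n\ge\sum_A\operatorname{sign}(A)(F_n(A)-\lambda(A))$. Level $0$ and the pairs with equal signs contribute zero in expectation. There are $mk/2$ pairs, and each has opposite signs with probability $1/2$. Hence
$$EV_n\ge\frac{mk}{4n}\,E|Y|,$$
where $Y$ is the difference between the counts in two boxes.

Put $\mu=2n/((m+1)k)$. Then $EY^2=\mu$ and $EY^4\le\mu+3\mu^2$. By Hölder's inequality,
$$E|Y|\ge(EY^2)^{3/2}(EY^4)^{-1/2}\ge\mu(1+3\mu)^{-1/2},$$
and (11) follows.

With $K=2^m$, the right side of (11) has order $\min\{1,\sqrt{k\log(2K)/n}\}$. So the rate in Theorem A is also optimal for classes of bounded VC dimension.

Now choose $m$ with $K_n<2^m\le2K_n$, and put $\ell=\lceil(k_n/2^m)^{1/d}\rceil$. Then $\ell\to\infty$, so (2) holds. Also $C_{nt}=O(k_n)$, $K_{nt}=O(K_n)$ and $(m+1)k\ge k_n\log(2K_n)$. By (11), $\limsup EV_n>0$.

Changing one observation changes $V_n$ by at most $2/n$. By [12] and the Borel–Cantelli lemma, $V_n-EV_n\to0$ a.s. This proves the first assertion.

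Finally let $d=3$, and rescale a cube to unit size. Take $B(j,w)$ to be the product of three intervals:

- the dyadic interval with digits $w_1,\dots,w_j$;
- the dyadic interval with digits $w_m,\dots,w_{j+1}$;
- the interval $[j/(m+1),(j+1)/(m+1))$.

Then $A(x,y)\subset\varphi(Q)$, where
$$\varphi(u)=\Big(\xi+(2u_1-1)2^{\,1-(m+1)u_3},\ \ \xi'+(2u_2-1)2^{(m+1)u_3-m},\ \ u_3\Big).$$
The Jacobian of $\varphi$ is the constant $8\cdot2^{-m}$, which is eight times the volume of the tube. If these maps were admitted as envelopes, we would have $K_{nt}\le8(2t)^d$. This completes the proof of Theorem 2. ∎

## REFERENCES

[1] BOCHNAK, J., COSTE, M., and ROY, M.-F. (1998). *Real Algebraic Geometry.* Springer.

[2] BRUDNYI, A. (1999). Local inequalities for plurisubharmonic functions. *Ann. of Math.* 149, 511–533.

[3] BRUDNYI, Yu. A., and GANZBURG, M. I. (1973). On an extremal problem for polynomials in n variables. *Math. USSR Izv.* 7, 345–356.

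[4] CHEN, J., DAVIS, B., and RUBIN, H. (1986). How non-uniform can a uniform sample be: a histogram approach. *Probab. Theory Related Fields* 73, 245–254.

[5] CHEN, X. R., and ZHAO, L. C. (1987). Almost sure $L_1$-norm convergence for data-based histogram density estimates. *J. Multivariate Anal.* 21, 179–188.

[6] CSIKÓS, M., MUSTAFA, N. H., and KUPAVSKII, A. (2019). Tight lower bounds on the VC-dimension of geometric set systems. *J. Mach. Learn. Res.* 20, paper 81.

[7] VAN DEN DRIES, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.

[8] GINÉ, E., and GUILLOU, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist.* 37, 503–522.

[9] HAUSSLER, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 217–232.

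[10] KLEITMAN, D. J., and WINSTON, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.* 41, 167–172.

[11] LUGOSI, G., and NOBEL, A. (1996). Consistency of data-driven histogram methods for density estimation and classification. *Ann. Statist.* 24, 687–706.

[12] McDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

[13] PACH, J., and TARDOS, G. (2013). Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.* 26, 645–658.

[14] ROYTWARF, N., and YOMDIN, Y. (1997). Bernstein classes. *Ann. Inst. Fourier* 47, 825–858.

[15] TOMON, I. (2022). Lower bounds for piercing and coloring boxes. arXiv:2209.09887.

[16] ZHAO, L. C., KRISHNAIAH, P. R., and CHEN, X. R. (1990). Almost sure $L_r$-norm convergence for data-based histogram density estimates. *Theory Probab. Appl.* 35, 396–403. Also Technical Report 87-30 (1987), Center for Multivariate Analysis, University of Pittsburgh.
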